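# Exact Reduced Dynamics on the Slow Manifold of a Finite-Dimensional Lindbladian: Complete Positivity after a Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoletto, Sarlette, Ticozzi and Viola reduce a finite-dimensional Lindblad semigroup to its center manifold by completely positive, trace-preserving (CPTP) maps. Their reduction is asymptotically exact, but only of first order once the generator is perturbed. We remove this perturbative error. Suppose that each mode of a Lindbladian in dimension $d$ decays at a rate either at least $\Delta$ or at most $c_d\Delta$, for a small constant $c_d>0$. Then the slow part of the propagator at time $\tau=C_d/\Delta$ factors exactly, by two CPTP maps, through a $*$-algebra whose dimension is the number of slow modes. In the resulting gauge, the exact adiabatic-elimination semigroup is CPTP for all $t\ge\tau$, and the reduction error decays at the fast rate. The waiting time is unavoidable, so the reduced generator need not be a Lindbladian. When the unperturbed center manifold is stationary, we restore the Lindblad form by adding an $m$-state classical register. After an initial layer the error is $O\big((\varepsilon\log\frac1\varepsilon)^m(1+\varepsilon t)\big)$, where $t$ and the perturbation strength $\varepsilon$ are scaled by the unperturbed relaxation time, and the constant depends only on $m$.

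## 1 Introduction

A Markovian open quantum system often loses most of its initial information quickly, while a few degrees of freedom survive much longer. Model reduction seeks a closed description of these slow variables. For that description to be a quantum system in its own right, its states should be density operators in a $*$-algebra. Its evolution, and the maps linking it to the full system, should be CPTP.

Grigoletto, Sarlette, Ticozzi and Viola [1] meet these requirements on the center manifold, the span of the undamped modes. Their Theorem 1 gives a reduction with exponentially decaying error. For a perturbation of strength $\varepsilon$ they keep the unperturbed reduction maps, and their Theorem 2 bounds the error at short times by $O(\varepsilon t)$. They ask whether higher orders can be reached without losing the CPTP structure.

Adiabatic elimination (AE) can be carried to any order, but has difficulty with positivity. The first-order generator is Lindbladian, with error $O(\varepsilon)$ on times of order $1/\varepsilon$ [2, 3]. For Hamiltonian perturbations of bipartite systems the Lindblad form survives at second order [4, 5]. Azouit, Chittaro, Sarlette and Rouchon [4] conjectured that, at every order, some gauge gives a Lindblad generator and a CPTP injection. Tokieda, Elouard, Sarlette and Rouchon [6] disproved this. Likewise, the generators of Burgarth et al. [7] have error $O(\varepsilon)$ at all times but need not be Lindbladian. The numerical methods of Casanova, Ohki and Ticozzi [8] guarantee either exactness or complete positivity.

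A related line of work concerns metastability [9]. Kitaev [10] proved that a channel with $\|\mathcal T^2-\mathcal T\|\le\eta$ factors through an algebra up to an error $O(\eta)$, uniformly in the dimension. Li, Lin and Ragone [11] require in addition that reduction undo injection exactly. For a bounded number of slow modes, they obtain errors $O(\eta^{1/3})$ per step, or $O(\eta^{1/2})$ on metastable states.

These general CPTP reductions all stop at a fixed order. We prove three results that go further.

(i) In finite dimension, under a sufficiently strong separation of decay rates, there is an *exact* CPTP reduction on the slow manifold (Theorem 1). Its semigroup is CPTP after a waiting time on the fast time scale. This extends Theorem 1 of [1] to weakly damped modes. It covers all small perturbations of any Lindbladian, with the reduced algebra of [1] unchanged (Corollary 1). Thus the conjecture of [4] becomes true in finite dimension, without truncation, once short times are excluded.

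(ii) For every $k$, a fixed power of an almost idempotent channel factors through an algebra up to $O(\eta^k)$. The power and the constant depend only on $k$ (Theorem 2).

(iii) If the unperturbed center manifold is stationary, a classical register with $m$ states yields a reduced *Lindblad* equation of order $m$, up to logarithms and after an initial layer. The constants do not depend on the dimension (Theorem 3).

The waiting time is related to the slippage of initial conditions [12]. Bruch et al. [13] observed in a solvable model that a slipped semigroup becomes completely positive after some time. Our proofs adapt three classical tools: renewal decompositions, Erlang's method of stages, and the principle that a flat subanalytic function vanishes.

Section 2 fixes the setting. Section 3 states the exact reduction and shows that the waiting time is needed. Section 4 treats perturbations. Appendix A lists the quoted results and proves a renewal lemma, and Appendix B contains the remaining proofs.

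## 2 Quantum dynamical semigroups and slow manifolds

### 2.1 Algebras and channels

All Hilbert spaces are finite-dimensional. An *algebra* is a direct sum $\mathscr A=\bigoplus_\alpha\mathfrak B(\mathcal H_\alpha)$ with its usual trace. A *channel* is a CPTP map between algebras, and CP stands for completely positive. A *Lindbladian* is a map $\mathcal L$ such that $e^{t\mathcal L}$ is a channel for all $t\ge0$.

We write $\mathcal I$ for the identity map and $\mathrm{Ad}_a(X)=aXa^\dagger$. The symbol $\|\cdot\|$ denotes the operator norm on operators and the diamond norm on super-operators. A CP map that does not increase the trace has norm at most one.

### 2.2 Center and slow manifolds

The center manifold of a Lindbladian $\mathcal L_0$ is spanned by the eigenoperators with purely imaginary eigenvalues. By [1], its spectral projector is a channel and factors as
$$\mathcal P_0=\mathcal J_0\mathcal R_0,\qquad \mathcal R_0\mathcal J_0=\mathcal I,$$
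where $\mathcal R_0$ and $\mathcal J_0$ are channels to and from an algebra $\check{\mathscr C}_0$. The reduced evolution $\mathcal R_0e^{t\mathcal L_0}\mathcal J_0$ is unitary.

**Definition 1.** Let $0<c<1$ and $\Delta>0$. A Lindbladian $\mathcal L$ is *$(c,\Delta)$-separated* if each eigenvalue is either *slow*, $\operatorname{Re}\lambda\ge-c\Delta$, or *fast*, $\operatorname{Re}\lambda\le-\Delta$. We write $\mathcal P$ for the spectral projector of the slow eigenvalues, and call $\mathscr D=\operatorname{Im}\mathcal P$ the *slow manifold*.

The imaginary parts are unrestricted. In general $\mathcal P$ is not a positive map.

## 3 Asymptotically exact reduction beyond the center manifold

### 3.1 Reduction on the slow manifold

**Theorem 1 (Exact CPTP reduction).** For each $d$ there are constants $c_d,C_d,\Gamma_d>0$ with the following property. Let $\mathcal L$ be a $(c_d,\Delta)$-separated Lindbladian on $\mathfrak B(\mathbb C^d)$, and put $\tau=C_d/\Delta$. Then there are an algebra $\mathscr A$ with $\dim\mathscr A=\dim\mathscr D$, and channels $\mathcal R:\mathfrak B(\mathbb C^d)\to\mathscr A$ and $\mathcal J:\mathscr A\to\mathfrak B(\mathbb C^d)$, such that
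$$e^{\tau\mathcal L}\mathcal P=\mathcal J\mathcal R. \tag{1}$$
The map $\mathcal J$ is a bijection onto $\mathscr D$, and $\hat{\mathcal L}=\mathcal J^{-1}\mathcal L\mathcal J$ has these properties:

1. For all $t\ge0$, $\;e^{t\mathcal L}\mathcal J=\mathcal Je^{t\hat{\mathcal L}}$ and $\mathcal Re^{t\mathcal L}=e^{t\hat{\mathcal L}}\mathcal R$.
2. For all $t\ge\tau$, $\;e^{t\hat{\mathcal L}}$ is a channel.
3. For all $t\ge\tau$,
$$\big\|e^{t\mathcal L}-\mathcal Je^{(t-\tau)\hat{\mathcal L}}\mathcal R\big\|\le\Gamma_d\,(1+\Delta t)^{d^2}e^{-\Delta t}.$$

The proof is in Appendix B. Item 1 contains the invariance condition of AE, so $\hat{\mathcal L}$ is the AE generator summed to all orders, in a particular gauge. It also shows that $e^{t\hat{\mathcal L}}\mathcal R$ is a channel for *every* $t\ge0$. The reduced trajectory of any physical initial state therefore consists of density operators at all times.

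**Remark 1 (The undamped case).** If all slow eigenvalues are imaginary, then $e^{t\hat{\mathcal L}}$ is almost periodic, so item 2 extends to all real $t$. Replacing $\mathcal R$ by $e^{-\tau\hat{\mathcal L}}\mathcal R$ recovers the center-manifold reduction of [1].

### 3.2 Case study: hopping with fast intermediate sites

Consider Lindbladians with no Hamiltonian, dephasing noise operators $|j\rangle\langle j|$, and hopping noise operators $\sqrt{r_j}\,|j+1\rangle\langle j|$.

**Proposition 1 (The waiting time is necessary).** Let $\varepsilon>0$ be sufficiently small.

(a) Take a ring of six sites with rates alternating between $\varepsilon$ and $1$. Then $\dim\mathscr D=3$. For $0<t\le1$, no positive map on a three-dimensional algebra has the spectrum of $e^{t\mathcal L}|_{\mathscr D}$.

(b) Take an open chain of $d\ge3$ sites with $r_1=\varepsilon$ and $r_2=\dots=r_{d-1}=1$. Then $e^{t\mathcal L}\mathcal P$ is not positive for $0\le t\le d-2$.

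In both examples one can take $\Delta=1+O(\varepsilon)$. Part (a) is a finite-dimensional counterpart of the obstruction in [6], and shows that item 2 cannot hold with $\tau=o(1/\Delta)$. Part (b) shows that $C_d\ge d-2$.

## 4 Perturbed models

### 4.1 Exact reduction on the unperturbed algebra

**Corollary 1 (Perturbative exact reduction).** Let $\mathcal L_0$ be a Lindbladian on $\mathfrak B(\mathbb C^d)$ whose non-imaginary eigenvalues have real part at most $-\Delta_0<0$. There are $\varepsilon_0,\tau,C>0$, depending only on $\mathcal L_0$ and $\Delta_0$, with the following property. Let $\mathcal L$ be any Lindbladian with $\varepsilon=\|\mathcal L-\mathcal L_0\|\le\varepsilon_0$, and let $\mathcal P$ be its spectral projector for $\operatorname{Re}\lambda>-\Delta_0/2$. Then (1) and items 1 and 2 hold with $\mathscr A=\check{\mathscr C}_0$. Moreover,
$$\big\|e^{t\mathcal L}-\mathcal Je^{(t-\tau)\hat{\mathcal L}}\mathcal R\big\|\le Ce^{-\Delta_0t/2}\quad(t\ge\tau),\qquad \|\mathcal J-\mathcal J_0\|+\|\mathcal R-\mathcal R_0e^{\tau\mathcal L_0}\|\le C\varepsilon .$$

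No analytic dependence on a parameter is assumed, and the center manifold may oscillate. The waiting time is independent of $\varepsilon$. The last estimate shows that the reduced variables keep their unperturbed meaning.

### 4.2 Dimension-free factorization to all orders

The exact results rest on an approximate one, in which the dimension plays no role.

**Theorem 2 (All-order factorization).** For each integer $k\ge1$ there are an integer $n_k$ and a constant $A_k$, depending only on $k$, with the following property. Let $\mathcal T$ be a channel on $\mathfrak B(\mathcal H)$, and let $\mathcal R_0,\mathcal J_0$ be channels to and from an algebra $\mathscr A$, with
$$\|\mathcal T-\mathcal J_0\mathcal R_0\|\le\eta,\qquad\|\mathcal R_0\mathcal J_0-\mathcal I\|\le\eta .$$
Then there are channels $\mathcal R,\mathcal J$ to and from $\mathscr A$ such that
$$\|\mathcal T^{n_k}-\mathcal J\mathcal R\|\le A_k\eta^k,\qquad\|\mathcal R\mathcal J-\mathcal I\|\le A_k\eta .$$

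By [10, Theorem 12.3], the hypothesis holds for some $\mathscr A$ with $\eta=O(\|\mathcal T^2-\mathcal T\|)$. Telescoping shows that the reduced channel $\Lambda=\mathcal R\mathcal J$ satisfies
$$\|\mathcal T^{(j+1)n_k}-\mathcal J\Lambda^j\mathcal R\|\le A_k(j+1)\eta^k\qquad(j\ge0).$$

The proof purifies the fast system, after which the evolution consists of long quiet stretches separated by rare clusters of jumps. Cutting it at a fixed time produces negative terms. These depend almost polynomially on the jump times, so they can be absorbed into the more numerous positive terms.

### 4.3 Lindblad form with a classical register

**Theorem 3 (Lindblad reduction of order $m$).** For each integer $m\ge2$ there is a constant $B_m$, depending only on $m$, with the following property. Let $\mathcal L_0$ be a Lindbladian on $\mathfrak B(\mathcal H)$ whose center manifold is $\ker\mathcal L_0$, and choose $t_0>0$ with $\|e^{t_0\mathcal L_0}-\mathcal P_0\|\le\frac12$. Let $\mathcal L$ be a Lindbladian with $t_0\|\mathcal L-\mathcal L_0\|\le\varepsilon$, where $0<\varepsilon\le\frac12$. Put $\ell=\lceil\log_2(1/\varepsilon)\rceil$.

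Then there are a Lindbladian $\mathcal G$ on $\check{\mathscr C}_0^{\oplus m}$, channels $\mathcal R_m,\mathcal J_m$ to and from this algebra, and a time $0\le\tau\le B_mt_0\ell^2$, such that
$$\big\|e^{(t+\tau)\mathcal L}-\mathcal J_me^{t\mathcal G}\mathcal R_m\big\|\le B_m(\varepsilon\ell)^m\,(1+\varepsilon t/t_0)\qquad(t\ge0).$$

Each additional register state thus gains one order, up to a logarithm, however large the eliminated system is.

## 5 Conclusions and outlook

For finite-dimensional systems with well-separated decay rates, the conflict between exact AE and complete positivity is confined to the fast time scale. Beyond it, the slow manifold is exactly the image of a smaller quantum system. For stationary center manifolds, a small classical register also restores the Lindblad form to any prescribed order.

Theorem 1 is an existence result: its proof gives neither explicit constants nor a formula for the exact gauge. The proofs of Theorems 2 and 3 are constructive. We leave open the optimal growth of $C_d$ and the extension of Theorem 3 to oscillating center manifolds.

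## Appendix A. Mathematical complements

### A.1 Quoted results

**(F1)** Every idempotent channel on $\mathfrak B(\mathcal H)$ equals $\mathcal J_0\mathcal R_0$ for channels to and from an algebra, with $\mathcal R_0\mathcal J_0=\mathcal I$ [10, Theorem 1.2].

**(F2)** Let two channels between full matrix algebras be at distance at most $\eta$, and let $W_0$ be a Stinespring isometry of the first. After enlarging the environment, the second has a Stinespring isometry $W$ with $\|W-W_0\|\le\sqrt\eta$ [14].

**(F3)** The structure $\mathbb R_{\rm an}$, the real field with analytic functions restricted to compact boxes, is o-minimal and polynomially bounded [15]. Hence a function $f:[s_0,\infty)\to\mathbb R$ definable in it either vanishes for all large $s$ or is asymptotic to $cs^r$ with $c\ne0$ [16].

**(F4)** (Dirichlet.) Given real numbers $\alpha_1,\dots,\alpha_n$ and an integer $M\ge1$, there is an integer $1\le j\le M^n$ such that every $j\alpha_i$ is within $1/M$ of an integer.

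We also use two elementary facts. An idempotent of norm less than one is zero. If $\mathcal M$ is CP and $g=\mathcal M^\dagger(1)=1+O(\delta)$ with $\delta$ small, then the *normalization* $\mathcal M\,\mathrm{Ad}_{g^{-1/2}}$ is a channel within $O(\delta)$ of $\mathcal M$.

### A.2 Renewal sequences of CP maps

**Lemma 1 (Cutting a renewal sequence).** Fix an integer $q\ge2$ and a finite family of integers $s_c\ge1$. There is an $m_0$, depending only on these data, with the following property. Let $\mathcal U$, $\mathcal U^{-1}$ and $\Psi_c$ be CP maps on an algebra, with $\mathcal U=\mathcal I+O(\xi)$ and $\Psi_c=O(\xi)$. Define $\Phi_0=\mathcal I$, $\Phi_m=0$ for $m<0$, and
$$\Phi_m=\mathcal U\Phi_{m-1}+\sum_c\Psi_c\Phi_{m-s_c}\qquad(m\ge1).$$
Then, for $m\ge m_0$ and small $\xi$, there is a CP map $\mathcal E_m=\mathcal I+O(\xi)$ such that
$$\Phi_{m+m'}=\mathcal E_m\Phi_{m'}+O(\xi^q)\qquad\text{for every }m'\ge m_0 .$$
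The constants depend only on $q$, $(s_c)$, $m$, $m'$ and the constants in the hypotheses.

*Proof.* Let $s=\max_cs_c$.

*Step 1: a transfer map.* By the contraction principle, the equation
$$\Theta=\mathcal U+\sum_c\Psi_c\Theta^{1-s_c}$$
has a solution $\Theta=\mathcal I+O(\xi)$. Put $\Omega_m=\Phi_m-\Theta\Phi_{m-1}$. For $m\ge1$, telescoping gives
$$\Omega_m=\sum_c\Psi_c\big(\Phi_{m-s_c}-\Theta^{1-s_c}\Phi_{m-1}\big)=-\sum_c\Psi_c\sum_{j=1}^{s_c-1}\Theta^{j-s_c}\Omega_{m-j}.$$
By induction on $i$, $\Omega_m=O(\xi^i)$ for $m\ge is$. Hence $\Phi_{m+m'}=\Theta^m\Phi_{m'}+O(\xi^q)$ for $m'\ge qs$. It remains to approximate $\Theta^m$ by a CP map.

*Step 2: expansion of $\Theta^m$.* For $x\in\mathbb Z$ define
$$\psi_c(x)=\mathcal U^{-x-1}\Psi_c\,\mathcal U^{x+1-s_c},\qquad D(x)=\mathcal U^{-x}(\mathcal U^{-1}\Theta-\mathcal I)\,\mathcal U^x .$$
Each $\psi_c(x)$ is CP and $O(\xi)$. Moving all powers of $\mathcal U$ to the left gives
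$$\mathcal U^{-m}\Theta^m=(\mathcal I+D(m-1))\cdots(\mathcal I+D(0)). \tag{2}$$
In the same way, the equation for $\Theta$ becomes
$$D(x)=\sum_c\psi_c(x)\,(\mathcal I+D(x+1-s_c))^{-1}\cdots(\mathcal I+D(x-1))^{-1}.$$
Expand the inverses in Neumann series and iterate. This yields
$$D(x)=\sum_c\psi_c(x)+D'(x)+O(\xi^q).$$
Here $D'(x)$ is an integer combination of products of between $2$ and $q-1$ factors $\psi_c(x-j)$, with $0\le j\le qs$. Its coefficients depend only on $q$ and $(s_c)$.

Insert this in (2). Let $X_r=\{x\in\mathbb Z^r:m>x_1>\dots>x_r\ge0\}$, and write $\psi_{\mathbf c}(x)=\psi_{c_1}(x_1)\cdots\psi_{c_r}(x_r)$. Then
$$\mathcal U^{-m}\Theta^m=\mathcal I+\sum_{r=1}^{q-1}\sum_{\mathbf c}\Big[\sum_{x\in X_r}\psi_{\mathbf c}(x)+\sum_x\nu_{\mathbf c}(x)\psi_{\mathbf c}(x)\Big]+O(\xi^q). \tag{3}$$
The real weights $\nu_{\mathbf c}$ collect the terms that use $D'$ at least once. They do not depend on the maps, and they are supported in $[-qs,m]^r$. Such a term takes a non-identity contribution from at most $r-1$ of the $m$ factors in (2). Therefore
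$$\sum_x|\nu_{\mathbf c}(x)|\le Cm^{r-1}, \tag{4}$$
with $C$ independent of $m$.

*Step 3: moment matching.* Let $\mathsf P_r$ be the space of real polynomials on $\mathbb R^r$ of degree less than $q$ in each variable. On $\mathsf P_r$ consider the bilinear form
$$\langle f,g\rangle_m=m^{-r}\sum_{x\in X_r}f(x/m)\,g(x/m).$$
As $m\to\infty$ it converges to the $L^2$ product on a simplex, which is positive definite. By (4), the functional $f\mapsto m^{-r}\sum_x\nu_{\mathbf c}(x)f(x/m)$ tends to zero, and hence so does the polynomial $g_{\mathbf c}$ that represents it. Thus, for some $m_0\ge qs$ and all $m\ge m_0$, we have $|g_{\mathbf c}|\le1$ on $[0,1]^r$ and
$$\sum_x\nu_{\mathbf c}(x)f(x/m)=\sum_{x\in X_r}g_{\mathbf c}(x/m)f(x/m)\qquad(f\in\mathsf P_r). \tag{5}$$
The number $m_0$ depends only on $q$ and $(s_c)$.

Now fix $m\ge m_0$. The conjugation $\mathbf A(\cdot)=\mathcal U^{-1}(\cdot)\,\mathcal U$ equals $1+O(\xi)$. For integers $x\in[-qs,m]$, therefore,
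$$\psi_c(x)=\mathbf A^x\psi_c(0)=\sum_{j<q}\binom xj(\mathbf A-1)^j\psi_c(0)+O(\xi^q).$$
So $\psi_{\mathbf c}(x)$ agrees up to $O(\xi^q)$ with a map-valued polynomial to which (5) applies. Consequently $\Theta^m=\mathcal E_m+O(\xi^q)$, where
$$\mathcal E_m=\mathcal U^m\Big[\mathcal I+\sum_{r=1}^{q-1}\sum_{\mathbf c}\sum_{x\in X_r}\big(1+g_{\mathbf c}(x/m)\big)\psi_{\mathbf c}(x)\Big].$$
All coefficients are nonnegative, so $\mathcal E_m$ is CP. ∎

## Appendix B. Proofs and technical results

### B.1 Proof of Theorem 2

All constants depend only on $k$. We may assume that $\eta$ is small, since otherwise $\mathcal J_0,\mathcal R_0$ will do. Put $\xi=\eta^{1/4}$ and $q=4k$.

*Step 1: purification.* For each block of $\mathscr A$, choose a Stinespring isometry $\mathcal H_\alpha\to\mathcal H\otimes E_\alpha$ of the restriction of $\mathcal J_0$ to that block. Use it to regard $\mathcal H_\alpha$ as a subspace of $\mathcal H\otimes E_\alpha$. Put
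$$E=\bigoplus_\alpha E_\alpha,\qquad\mathscr B=\bigoplus_\alpha\mathfrak B(\mathcal H\otimes E_\alpha),\qquad\mathcal Y=\operatorname{tr}_E:\mathscr B\to\mathfrak B(\mathcal H).$$
Let $p\in\mathscr B$ be the projection onto $\bigoplus_\alpha\mathcal H_\alpha$. Then $\mathscr A=p\mathscr Bp$ and $\mathcal Y|_{\mathscr A}=\mathcal J_0$.

Let $W_0:\mathcal H\to\mathcal H\otimes E\otimes F$ be a Stinespring isometry of $\mathcal R_0$, with environment $F$. With environment $E\otimes F$, the same isometry dilates $\mathcal J_0\mathcal R_0$. By (F2), for large $F$ there is a dilation $W$ of $\mathcal T$ on the same space with $\|W-W_0\|\le\xi^2$.

Let $\mathcal X$ be $\operatorname{tr}_F\mathrm{Ad}_W$ followed by the pinching onto $\mathscr B$. Then $\mathcal Y\mathcal X=\mathcal T$ and $\mathcal X=\mathcal R_0+O(\xi^2)$. The channel $\mathcal S=\mathcal X\mathcal Y$ on $\mathscr B$ therefore satisfies $\mathcal T^{j+1}=\mathcal Y\mathcal S^j\mathcal X$ and
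$$\mathcal S\,\mathrm{Ad}_p=\mathrm{Ad}_p+O(\xi^2),\qquad\mathrm{Ad}_p\,\mathcal S=\mathcal S+O(\xi^2). \tag{6}$$

*Step 2: the no-jump part.* Choose unit vectors $e_\alpha\in\mathcal H_\alpha$, and define $N\in\mathscr B$ by
$$Nx=\mathcal S(|x\rangle\langle e_\alpha|)\,e_\alpha\qquad(x\in\mathcal H\otimes E_\alpha). \tag{7}$$
Let $K_i$ be Kraus operators of the $\alpha\to\alpha$ block of $\mathcal S$. On that block, $N=\sum_i\bar z_iK_i$, where $z_i=\langle e_\alpha,K_ie_\alpha\rangle$ and $\sum_i|z_i|^2\le1$. Hence
$$\mathcal S=\mathcal N+\mathcal F,\qquad\mathcal N=\mathrm{Ad}_N,$$
with $\mathcal F$ CP. In particular $N$, $\mathcal N$ and $\mathcal F$ have norm at most one.

By (6), $Np=p+O(\xi^2)$ and $(1-p)N=O(\xi^2)$. Also
$$pN(1-p)N^\dagger p\le p-pNpN^\dagger p=O(\xi^2).$$
So $N=p+O(\xi)$. Together with (6), this gives $\mathcal F\,\mathrm{Ad}_p=O(\xi)$ and $\mathcal F=\mathrm{Ad}_p\,\mathcal F+O(\xi)$. Hence
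$$\mathcal F\mathcal N=O(\xi),\qquad\mathcal F^2=O(\xi). \tag{8}$$

Let $\pi=p+O(\xi)$ be the Riesz projector of $N$ for the spectrum near $1$. Define
$$v=\pi p,\qquad w=(p\pi p)^{-1}p\pi,\qquad a=wNv\in\mathscr A,$$
with the inverse taken in $\mathscr A$. All three equal $p+O(\xi)$, and $wv=p$. Also $vw=\pi$, because $\pi-vw$ is an idempotent of norm $O(\xi)$. Thus $N^x\pi=va^xw$, while $N^x(1-\pi)=O(\xi^x)$.

Put $\mathcal U=\mathrm{Ad}_a$, a CP map on $\mathscr A$ with CP inverse. For each fixed $x\ge q$,
$$\mathcal N^x=\mathrm{Ad}_v\,\mathcal U^x\mathrm{Ad}_w+O(\xi^q). \tag{9}$$

*Step 3: clusters.* Expand $\mathcal S^{2n}$ into words in the letters $\mathcal N,\mathcal F$. The integer $n\ge q^2$ will be chosen depending only on $k$. A word with at least $2q$ letters $\mathcal F$ contains $q$ disjoint subwords of the form $\mathcal F\mathcal N$ or $\mathcal F\mathcal F$. By (8), it is $O(\xi^q)$.

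Call a word *short* if it has fewer than $2q$ letters $\mathcal F$ and no subword $\mathcal N^q$. Short words have length less than $2q^2$. We use three kinds:

- $b$ is empty or ends with $\mathcal F$;
- $b'$ is empty or begins with $\mathcal F$;
- $c$ begins and ends with $\mathcal F$.

Split a word at its maximal runs of at least $q$ letters $\mathcal N$. This shows that every word of length $2n$ with fewer than $2q$ letters $\mathcal F$ has the form
$$b\,\mathcal N^{q+y_0}c_1\,\mathcal N^{q+y_1}\cdots c_r\,\mathcal N^{q+y_r}\,b',\qquad r\ge0,\ y_i\ge0,$$
and that no word has two such representations. So the sum of all words of this form and of length $2n$ is $\mathcal S^{2n}+O(\xi^q)$.

Put $\Psi_c=\mathcal U^q\mathrm{Ad}_w\,c\,\mathrm{Ad}_v$ and $s_c=q+|c|$. The maps $\Psi_c$ are CP, and they are $O(\xi)$ because $\mathcal F\,\mathrm{Ad}_v=O(\xi)$. The map $\Phi_m$ of Lemma 1 is the sum of all products of total duration $m$, where $\mathcal U$ has duration $1$ and $\Psi_c$ has duration $s_c$. Thus (9) gives
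$$\mathcal S^{2n}=\sum_{b,b'}b\,\mathrm{Ad}_v\,\Phi_{2n-q-|b|-|b'|}\,\mathcal U^q\mathrm{Ad}_w\,b'+O(\xi^q).$$
Choose $n=m_0+2q^2+q$ and $n_k=2n+1$. By Lemma 1, $\mathcal T^{n_k}=\tilde{\mathcal J}\tilde{\mathcal R}+O(\eta^k)$ with the CP maps
$$\tilde{\mathcal J}=\mathcal Y\sum_bb\,\mathrm{Ad}_v\,\mathcal E_{n-|b|},\qquad\tilde{\mathcal R}=\sum_{b'}\Phi_{n-q-|b'|}\,\mathcal U^q\mathrm{Ad}_w\,b'\,\mathcal X .$$
Nonempty words $b$ contribute $O(\xi)$, so $\tilde{\mathcal J}=\mathcal J_0+O(\xi)$.

*Step 4: trace preservation.* Let $h=\tilde{\mathcal J}^\dagger(1)=1+O(\xi)$. Then $\mathcal J=\tilde{\mathcal J}\,\mathrm{Ad}_{h^{-1/2}}$ is a channel. The adjoint of $\mathrm{Ad}_{h^{1/2}}\tilde{\mathcal R}$ sends $1$ to $(\tilde{\mathcal J}\tilde{\mathcal R})^\dagger(1)=1+O(\eta^k)$. Its normalization $\mathcal R$ therefore satisfies $\mathcal T^{n_k}=\mathcal J\mathcal R+O(\eta^k)$.

It follows that $\mathcal J\mathcal R=\mathcal J_0\mathcal R_0+O(\eta)$. Multiplying on the left by $\mathcal R_0$ gives $\mathcal R=\mathcal R_0+O(\xi)$. So $\Lambda=\mathcal R\mathcal J=\mathcal I+O(\xi)$ has a bounded inverse. Finally,
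$$\Lambda^2(\Lambda-\mathcal I)=\mathcal R\big[(\mathcal J\mathcal R)^2-\mathcal J\mathcal R\big]\mathcal J=O(\eta),$$
and hence $\Lambda=\mathcal I+O(\eta)$. ∎

### B.2 From all orders to an exact factorization

Write $\Pi(\mathcal T)$ for the Riesz projector of $\mathcal T$ for the disc $|z-1|<\frac12$.

**Lemma 2 (Local exact factorization).** Let $\mathcal P_0=\mathcal J_0\mathcal R_0$ be an idempotent channel, factored through $\mathscr A$ as in (F1). There are an integer $n$ and a neighborhood of $\mathcal P_0$ in which every channel $\mathcal T$ satisfies $\operatorname{rank}\Pi(\mathcal T)=\dim\mathscr A$ and $\mathcal T^n\Pi(\mathcal T)=\mathcal J\mathcal R$, for some channels to and from $\mathscr A$.

*Proof.* Use a Euclidean norm $|\cdot|$ on super-operators. Constants may now depend on the dimension. Let $\mathsf F$ be the set of all products $\mathcal J\mathcal R$ of channels through $\mathscr A$. It is compact, semialgebraic, and stable under composition with channels.

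Near $\mathcal P_0$, the maps $\Pi(\mathcal T)$ and
$$M(\mathcal T)=\frac1{2\pi i}\oint_{|z-1|=1/2}(\log z)\,(z-\mathcal T)^{-1}dz$$
are analytic, and the rank of $\Pi$ is constant. We have $\Pi(\mathcal P_0)=\mathcal P_0$ and $M(\mathcal P_0)=0$. For large real $s$, define
$$f(s)=\max\Big\{\operatorname{dist}\big(e^{sM(\mathcal T)}\Pi(\mathcal T),\mathsf F\big):\ \mathcal T\text{ a channel},\ |\mathcal T-\mathcal P_0|\le1/s\Big\}.$$
On this domain $sM(\mathcal T)$ is bounded uniformly in $s$. The definition thus involves only semialgebraic operations and analytic functions restricted to compact sets. So $f$ is definable in $\mathbb R_{\rm an}$.

For an integer $n$ and a channel with $|\mathcal T-\mathcal P_0|\le1/n$,
$$e^{nM(\mathcal T)}\Pi(\mathcal T)=\mathcal T^n\Pi(\mathcal T)=\mathcal T^n-\big[\mathcal T(\mathcal I-\Pi(\mathcal T))\big]^n .$$
The last term has norm at most $(C/n)^n$. Fix $k$. For $n\ge n_k$, Theorem 2 places $\mathcal T^n=\mathcal T^{n-n_k}\mathcal T^{n_k}$ within $O(n^{-k})$ of $\mathsf F$.

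Hence $f(n)=O(n^{-k})$ along the integers, for every $k$. By (F3), $f$ vanishes for all large $s$, and any sufficiently large integer $n$ has the required property. ∎

### B.3 Proof of Theorem 1

*Step 1: uniformity.* The channels on $\mathfrak B(\mathbb C^d)$ with spectrum in $\{0,1\}$ form a compact set. If $\mathcal T_0$ is one of them, then $\mathcal T_0^{d^2}$ is idempotent, because the eigenvalue $1$ of a channel is semisimple. For channels $\mathcal T$ near $\mathcal T_0$, Lemma 2 applies to $\mathcal T^{d^2}$, and $\Pi(\mathcal T^{d^2})=\Pi(\mathcal T)$. A factorization of $\mathcal T^j\Pi(\mathcal T)$ persists when $j$ increases.

A finite cover and the continuity of the spectrum now give an integer $N_d$ and a number $\eta_d\in(0,\frac14)$ with the following property. If the spectrum of a channel $\mathcal T$ lies within $\eta_d$ of $\{0,1\}$, then $\mathcal T^{N_d}\Pi(\mathcal T)$ factors by channels through an algebra of dimension $\operatorname{rank}\Pi(\mathcal T)$.

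*Step 2: oscillations.* Put
$$M=\lceil4\pi/\eta_d\rceil,\qquad\beta=M^{d^2}\log(1/\eta_d),\qquad c_d=\frac{\eta_d}{2\beta},\qquad C_d=N_d\beta .$$
By (F4), there is a positive integer multiple $t_1\le\beta/\Delta$ of $\Delta^{-1}\log(1/\eta_d)$ such that $t_1\operatorname{Im}\lambda$ is within $2\pi/M$ of $2\pi\mathbb Z$ for every eigenvalue $\lambda$ of $\mathcal L$.

Fast eigenvalues then satisfy $|e^{t_1\lambda}|\le\eta_d$. Slow ones satisfy $|e^{t_1\lambda}-1|\le2\pi/M+c_d\beta\le\eta_d$. So $\Pi(e^{t_1\mathcal L})=\mathcal P$, and Step 1 factors $e^{N_dt_1\mathcal L}\mathcal P$. Composing with the channel $e^{(\tau-N_dt_1)\mathcal L}$ proves (1).

*Step 3: consequences.* The image of $\mathcal J$ contains $\mathscr D$, and $\dim\mathscr A=\dim\mathscr D$. So $\mathcal J$ is a bijection onto $\mathscr D$, and $\mathcal R=\mathcal J^{-1}e^{\tau\mathcal L}\mathcal P$. Item 1 follows, together with $\mathcal R\mathcal J=e^{\tau\hat{\mathcal L}}$. For $t\ge\tau$ we obtain $e^{t\hat{\mathcal L}}=\mathcal Re^{(t-\tau)\mathcal L}\mathcal J$, which proves item 2.

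The difference in item 3 is $e^{t\mathcal L}(\mathcal I-\mathcal P)=e^{(t-j\tau)\mathcal L}\mathcal M^j$, where $j=\lfloor t/\tau\rfloor$ and $\mathcal M=e^{\tau\mathcal L}-\mathcal J\mathcal R$. The map $\mathcal M$ has norm at most $2$ and spectral radius at most $e^{-C_d}$. Write it in Schur form, as a diagonal plus a strictly triangular matrix. In the expansion of $\mathcal M^j$, terms with $d^2$ or more triangular factors vanish. Hence $\|\mathcal M^j\|\le C(1+j)^{d^2}e^{-jC_d}$, with $C$ depending only on $d$. This proves item 3. ∎

### B.4 Proof of Corollary 1

By (F4), there are arbitrarily large $t_1$ for which $e^{t_1\mathcal L_0}$ is arbitrarily close to $\mathcal P_0$. Fix one for which this channel is interior to the neighborhood of Lemma 2 and $\Pi(e^{t_1\mathcal L_0})=\mathcal P_0$. For small $\varepsilon$, the lemma applies to $e^{t_1\mathcal L}$, and $\Pi(e^{t_1\mathcal L})=\mathcal P$. This gives (1) with $\tau=nt_1$.

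The fast eigenvalues of $\mathcal L$ have real part at most $-3\Delta_0/4$ for small $\varepsilon$. Step 3 of B.3 then gives items 1 and 2 and the exponential bound.

It remains to choose the factors near the unperturbed ones. Let $\mathsf G$ be the compact group of channels on $\mathscr A$ whose inverse is a channel. We claim that all channels $A,B$ on $\mathscr A$ satisfy
$$\operatorname{dist}(A,\mathsf G)\le C\|AB-\mathcal I\|. \tag{10}$$
Otherwise there are sequences with $\|A_jB_j-\mathcal I\|=o(\delta_j)$, where $\delta_j=\operatorname{dist}(A_j,\mathsf G)>0$. Limit points of $A_j$ lie in $\mathsf G$, so $\delta_j\to0$. Let $V_j\in\mathsf G$ be nearest to $A_j$, and replace $(A_j,B_j)$ by $(A_jV_j^{-1},V_jB_j)$. Along a subsequence,
$$A_j=\mathcal I+\delta_jX+o(\delta_j),\qquad B_j=\mathcal I-\delta_jX+o(\delta_j).$$
Both $X$ and $-X$ are limits of Lindbladians. Thus $e^{\delta_jX}$ belongs to $\mathsf G$ and lies within $o(\delta_j)$ of $A_j$, a contradiction.

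Let $U=\mathcal R_0e^{\tau\mathcal L_0}\mathcal J_0\in\mathsf G$. Since $\mathcal P=\mathcal P_0+O(\varepsilon)$, we have
$$\mathcal J\mathcal R=\mathcal J_0U\mathcal R_0+O(\varepsilon). \tag{11}$$
Apply (10) to $A=\mathcal R_0\mathcal J$ and $B=\mathcal R\mathcal J_0U^{-1}$. It gives $V\in\mathsf G$ with $\mathcal R_0\mathcal J=V+O(\varepsilon)$. Replace $(\mathcal J,\mathcal R)$ by $(\mathcal JV^{-1},V\mathcal R)$.

Multiplying (11) on the left by $\mathcal R_0$ now gives $\mathcal R=U\mathcal R_0+O(\varepsilon)$, and $U\mathcal R_0=\mathcal R_0e^{\tau\mathcal L_0}$. Multiplying (11) on the right by $\mathcal J_0U^{-1}$ then gives $\mathcal J=\mathcal J_0+O(\varepsilon)$. ∎

### B.5 Proof of Theorem 3

All constants depend only on $m$. Put $\mathscr A=\check{\mathscr C}_0$, $\eta=2\varepsilon\ell$ and $\delta=\eta^{m+1}$. We may assume that $\eta$ is small, since otherwise the bound is trivial.

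Stationarity gives $e^{\ell t_0\mathcal L_0}-\mathcal P_0=(e^{t_0\mathcal L_0}-\mathcal P_0)^\ell$. With Duhamel's formula, $\|e^{\ell t_0\mathcal L}-\mathcal P_0\|\le\varepsilon\ell+2^{-\ell}\le\eta$. Apply Theorem 2 with $k=m+1$, and take $n_k\ell t_0$ as the unit of time. Then
$$e^{\mathcal L}=\mathcal J\mathcal R+O(\delta),\qquad\Lambda=\mathcal R\mathcal J=e^{\mathcal K},\qquad\mathcal K=\log\Lambda=O(\eta).$$
The maps $e^{t\mathcal K}$ preserve trace and Hermiticity. They are uniformly bounded for $t\ge0$, because $\Lambda$ is a channel.

*Step 1: non-integer times.* We show that
$$e^{(t+1)\mathcal L}=\mathcal Je^{t\mathcal K}\mathcal R+O(\delta(1+t))\qquad(t\ge0). \tag{12}$$
For $s\in[0,1]$, let $\phi_s(z)$ equal $z^{1+s}$ near $1$ and $0$ near $0$. Both $e^{\mathcal L}$ and $\mathcal J\mathcal R$ equal $\mathcal P_0+O(\eta)$. The holomorphic functional calculus therefore gives
$$\phi_s(e^{\mathcal L})=\phi_s(\mathcal J\mathcal R)+O(\delta)=\mathcal Je^{s\mathcal K}\mathcal R+O(\delta).$$
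Let $\Pi=\Pi(e^{\mathcal L})=\mathcal P_0+O(\eta)$. Since $e^{s\mathcal L}\Pi=\Pi+O(\eta)$ for all $s\in[0,1]$, the eigenvalues of $\mathcal L$ on $\operatorname{Im}\Pi$ are $O(\eta)$. Hence $\phi_s(e^{\mathcal L})=e^{(1+s)\mathcal L}\Pi$.

The case $s=0$ gives $e^{\mathcal L}(\mathcal I-\Pi)=O(\delta)$, so (12) holds for $t\le1$. Multiplying by $e^{j\mathcal L}=(\mathcal J\mathcal R)^j+O(j\delta)$ proves it for all $t$. In particular,
$$e^{t\mathcal K}=\mathcal Re^{(t-1)\mathcal L}\mathcal J+O(\delta t)\qquad(t\ge2). \tag{13}$$

*Step 2: the register.* Formula (7), applied to $\Lambda$, gives $a=1+O(\eta)$ in $\mathscr A$ such that $\Lambda-\mathrm{Ad}_a$ is CP. Put
$$\mathcal Z(X)=(\log a)X+X(\log a)^\dagger,\qquad\Psi=e^{-\mathcal Z}\Lambda-\mathcal I .$$
Both maps are $O(\eta)$. The map $\Psi$ is CP, and so is $e^{x\mathcal Z}$ for every real $x$.

On $\mathbb C^m$ define $Q|0\rangle=0$ and $Q|j\rangle=\kappa(|j-1\rangle-|j\rangle)$ for $1\le j<m$. Put $\theta=\kappa/(\kappa+\mu)$. The vector $r(\mu)=(\mu-Q)^{-1}|m-1\rangle$ has components
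$$r_0=\theta^{m-1}/\mu,\qquad r_j=\theta^{m-j}/\kappa\quad(j\ge1),$$
whose sum is $1/\mu$.

The function $\chi(\mu)=(e^\mu-1)^{-1}-\mu^{-1}$ is analytic at $0$. The Taylor polynomials of degree $m-2$ of $(1+y)^{-i}$, $1\le i<m$, are linearly independent. So there are real numbers $b_i$, bounded as $\kappa\to0$, with
$$\sum_{i=1}^{m-1}b_i(1+y)^{-i}=\chi(\kappa y)+O(y^{m-1}).$$
Fix $\kappa>0$, depending only on $m$, so small that the numbers $u_j=1+\kappa b_{m-j}$ are nonnegative, and set $u_0=1$. Then $\langle u|r(\mu)=(e^\mu-1)^{-1}+O(\mu^{m-1})$. The vector $f(\mu)=(e^\mu-1)r(\mu)$ is analytic at $0$ and satisfies
$$f(0)=|0\rangle,\qquad\langle u|f(\mu)=1+O(\mu^m),\qquad(\mu-Q)f(\mu)=(e^\mu-1)|m-1\rangle .$$

Let $\partial$ act on super-operators by $\partial\mathcal M=\mathcal M\mathcal K-\mathcal Z\mathcal M$. Then $\partial=O(\eta)$ and $(e^\partial-1)\mathcal I=\Psi$. Identify $\mathscr A^{\oplus m}$ with $\mathscr A\otimes\mathbb C^m$, and define
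$$\mathcal V=f(\partial)\mathcal I:\mathscr A\to\mathscr A^{\oplus m},\qquad\mathcal G_0=Q+\mathcal Z+|m-1\rangle\Psi\langle u| .$$
The three properties of $f$ give
$$\mathcal V=|0\rangle+O(\eta),\qquad\langle u|\mathcal V=\mathcal I+O(\eta^m),\qquad\mathcal G_0\mathcal V=\mathcal V\mathcal K+O(\delta). \tag{14}$$
The generator $\mathcal G_0$ is the sum of a CP map and a map of the form $X\mapsto zX+Xz^\dagger$.

*Step 3: trace preservation.* Let $\langle\mathbf 1|=\sum_j\langle j|$. Since $\mathcal G_0=Q+O(\eta)$, its Riesz projector near $0$ is $\Pi'=|0\rangle\langle\mathbf 1|+O(\eta)$, and $e^{t\mathcal G_0}(\mathcal I-\Pi')=O(e^{-\kappa t/2})$. Put
$$\mathcal W=(\langle\mathbf 1|\Pi'\mathcal V)^{-1}\langle\mathbf 1|\Pi'=\langle\mathbf 1|+O(\eta).$$
Then $\mathcal W\mathcal V=\mathcal I$ and $\mathcal W\Pi'=\mathcal W$. Also $\Pi'\mathcal V\mathcal W=\Pi'$, because the difference $\Pi'-\Pi'\mathcal V\mathcal W$ is a small idempotent. Hence
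$$\mathcal W\mathcal G_0=\mathcal W\mathcal G_0\mathcal V\mathcal W=\mathcal K\mathcal W+O(\delta).$$
All these maps preserve Hermiticity. So $h=\mathcal W^\dagger(1)=1+O(\eta)$ is positive, and $\mathcal G_0^\dagger(h)=O(\delta)$. Define
$$\mathcal G=\mathrm{Ad}_{h^{1/2}}\,\mathcal G_0\,\mathrm{Ad}_{h^{-1/2}}-\tfrac12\big\{h^{-1/2}\mathcal G_0^\dagger(h)h^{-1/2},\,\cdot\,\big\}.$$
This is again a CP map plus a map $X\mapsto zX+Xz^\dagger$, and $\mathcal G^\dagger(1)=0$. Thus $\mathcal G$ is a Lindbladian.

The generator $\mathcal G_1=\mathrm{Ad}_{h^{-1/2}}\,\mathcal G\,\mathrm{Ad}_{h^{1/2}}=\mathcal G_0+O(\delta)$ has a uniformly bounded CP semigroup. By (14) and Duhamel's formula,
$$e^{t\mathcal G_1}\mathcal V=\mathcal Ve^{t\mathcal K}+O(\delta t). \tag{15}$$

*Step 4: reduction and injection.* Put $\sigma=2+(4m/\kappa)\log(1/\eta)$, so that $\delta\sigma=O(\eta^m)$. We claim that $e^{\sigma\mathcal K}\mathcal W$ and $\mathcal Ve^{\sigma\mathcal K}$ lie within $O(\eta^m)$ of CP maps.

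For the first, note that $\Pi'(\mathcal I-\mathcal V\mathcal W)=0$ and $e^{\sigma\mathcal G_0}=e^{\sigma\mathcal G_1}+O(\eta^m)$. Hence $e^{\sigma\mathcal G_1}(\mathcal I-\mathcal V\mathcal W)=O(\eta^m)$. By (14) and (15), the CP map $\langle u|e^{\sigma\mathcal G_1}$ equals $e^{\sigma\mathcal K}\mathcal W+O(\eta^m)$.

For the second, write $\theta^i=\int_0^\infty\varphi_i(x)e^{-x\mu}dx$, where $\varphi_i(x)=\kappa^ix^{i-1}e^{-\kappa x}/(i-1)!$. The components of $\mathcal Ve^{\sigma\mathcal K}$ are
$$\int_0^1\!\!\int_0^\infty\varphi_{m-1}(x)\,e^{(x-y)\mathcal Z}e^{(\sigma-x+y)\mathcal K}dx\,dy\qquad(j=0),$$
$$\frac1\kappa\int_0^\infty\varphi_{m-j}(x)\,e^{x\mathcal Z}\,\Psi\,e^{(\sigma-x)\mathcal K}dx\qquad(j\ge1).$$
The range $x>\sigma-2$ contributes $O(e^{-\kappa(\sigma-2)/4})=O(\eta^m)$. On the remaining range, (13) replaces the last exponential by a channel, at a cost $O(\delta\sigma)$. This proves the claim.

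The maps $\mathrm{Ad}_{h^{1/2}}\mathcal Ve^{\sigma\mathcal K}\mathcal R$ and $\mathcal Je^{\sigma\mathcal K}\mathcal W\,\mathrm{Ad}_{h^{-1/2}}$ preserve the trace, by the definition of $h$ and because $\mathcal W\mathcal V=\mathcal I$. By the claim and normalization, they lie within $O(\eta^m)$ of channels $\mathcal R_m$ and $\mathcal J_m$. Equations (15) and (12) now give
$$\mathcal J_me^{t\mathcal G}\mathcal R_m=\mathcal Je^{(t+2\sigma)\mathcal K}\mathcal R+O(\eta^m+\delta t)=e^{(t+2\sigma+1)\mathcal L}+O(\eta^m+\delta t).$$
In the original units, $\tau=(2\sigma+1)n_k\ell t_0=O(t_0\ell^2)$, and the term $\delta t$ becomes $O(\eta^m\varepsilon t/t_0)$. ∎

### B.6 Proof of Proposition 1

In both examples, the off-diagonal matrix units are eigenoperators with eigenvalues at most $-1$. The diagonal entries follow a classical Markov chain.

(a) The eigenvalues of the chain solve $[(\lambda+\varepsilon)(\lambda+1)]^3=\varepsilon^3$. Three of them are $-1+O(\varepsilon)$. With $\omega=e^{2\pi i/3}$, the others are $0$, $\lambda$ and $\bar\lambda$, where
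$$\lambda=\varepsilon(\omega-1)\big(1-\varepsilon\omega+O(\varepsilon^2)\big).$$
Write $e^{t\lambda}-1=x+iy$. Uniformly for $0<t\le1$,
$$\arg(x+iy)=\frac{5\pi}6-\frac{\sqrt3}2\,\varepsilon\Big(1-\frac t2\Big)+O(\varepsilon^2).$$
So $x^2<3y^2$ for small $\varepsilon$.

The only three-dimensional algebra is $\mathbb C^3$, and a positive map on it is a nonnegative matrix $A$. The matrix $B=A-1$ satisfies $\operatorname{tr}B^2\ge\sum_iB_{ii}^2\ge\frac13(\operatorname{tr}B)^2$. If its spectrum is $\{0,x\pm iy\}$, this reads $x^2\ge3y^2$, a contradiction.

(b) The slow eigenvalues are $0$ and $-\varepsilon$, and all others are at most $-1$. The transition probability from site $1$ to site $d$ has Laplace transform $\varepsilon\lambda^{-1}(\lambda+\varepsilon)^{-1}(\lambda+1)^{2-d}$. Its slow part is the sum of the contributions of the poles $0$ and $-\varepsilon$, namely
$$1-e^{-\varepsilon t}(1-\varepsilon)^{2-d}.$$
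This is negative for $t\le d-2$, since $1-\varepsilon<e^{-\varepsilon}$. ∎
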